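# PAC Best Arm Identification Under a Wall-Clock Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of finding an $\epsilon$-optimal arm with probability $1-\delta$ before a deadline $T$, when any number of pulls may run at once. Earlier work on this problem assumes that every pull takes exactly one round. We let a pull be an arbitrary finite Markov decision process. It may take a random time, overlap with other pulls, be accelerated or cancelled, and return a reward that depends on how long it took.

For small $\delta$, we show that the optimal ratio of cost to sequential sample complexity is governed, from above and below, by one deterministic scheduling problem. Solving it shows that a deadline acts as a discount rate $\lambda=2\log(1/\epsilon)/T$. Pulls should be launched at a rate proportional to $e^{\lambda t}$, and each should be run so as to optimize a Gittins-type index.

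If pulls have a bounded random delay $X$ and the deadline is not too short, the optimal ratio is of the order of the *harmonic* mean of $\epsilon^{-2X/T}$ when delays are independent of rewards, and of its *arithmetic* mean when they may not be. Independent memoryless delays reduce the price of a deadline from polynomial to logarithmic in $1/\epsilon$. Reward-dependent memoryless delays produce infinitely many phase transitions, whose exponents we find exactly.

## 1 Introduction

Best arm identification (BAI) asks for an arm with nearly the largest mean among $n$ arms with unknown means $\mu_1,\dots,\mu_n$. In the $(\epsilon,\delta)$-PAC version, the answer must be within $\epsilon$ of the best with probability $1-\delta$. Thananjeyan et al. [1] asked what this costs when resources are elastic but time is limited. They model time as $T$ synchronous rounds, with each pull returning at the end of its round. Their two motivating applications often behave differently.

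**Clinical trials:** Patients can be enrolled at any moment, and their responses arrive after random delays. Enrolling more patients brings early responses sooner. These responses may be unrepresentative, because the delay can be correlated with the result.

**Tuning on the cloud:** Jobs are billed by machine time and their durations vary. A slow job can be killed, restarted or given more machines. All jobs of a configuration can be cancelled once it is known to be poor.

Let $\Delta_i$ be the gap between arm $i$ and the best arm; for the best arm, use its gap to the runner-up. Without a deadline, the usual benchmark [1, 3, 4] is $\mathcal H(\nu)\log(1/\delta)$ pulls on a bandit model $\nu$, where

$$\mathcal H(\nu)=\sum_{i=1}^n\max(\Delta_i,\epsilon)^{-2}.$$

With $T$ rounds, the algorithm of [1] exceeds this by a factor of about $\epsilon^{-2/T}$. We ask what replaces this factor in wall-clock time, and how the pulls should then be run.

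**Our contributions:** ***(i)*** In Section 2 we define a general model of execution and a deterministic scheduling problem. In Section 3 we turn any solution of that problem into a PAC algorithm, and we construct a solution from a discounted index. ***(ii)*** In Section 4 we prove converses to both steps. They hold for all adaptive, randomized, asynchronous algorithms and any number of arms, with constants that do not depend on the execution model. ***(iii)*** In Section 5 we compute the optimal ratio for independent delays, reward-dependent delays and rented machines.

### 1.1 Related work

The worst-case cost of BAI in few rounds is studied in [5, 6]. Instance-dependent algorithms with few batches appear in [1, 9, 10], and lower bounds in [1, 7, 8]. Geometrically growing batches are also standard in regret minimization [11]. All of these works have synchronous batches.

Grover et al. [12] give BAI algorithms for delayed feedback with limited parallelism. Thananjeyan et al. [2] minimize time on a fixed resource with sublinear speedup. Kanarios et al. [14] attach costs to pulls but have no deadline. Lancewicki et al. [13] distinguish reward-independent from reward-dependent delays, for regret with one pull per step. Trials with delayed responses have been optimized under average-case and Bayesian criteria [15, 16], including the choice of recruitment rate [17]. We know of no earlier characterization of the cost of a deadline when pulls overlap and parallelism is unlimited.

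We use several classical ideas:

- successive elimination [3];
- occupation measures of Markov decision processes [18];
- the modulus of continuity of a linear functional [19];
- inverse-probability weighting [20], including its form for censored data [21];
- ratio indices of discounted reward to discounted cost [22, 23].

## 2 Problem setup

Time consists of ticks $0,1,\dots,T$, which may be arbitrarily short. We call a pull a *job*. All jobs follow a known *execution model*, which has:

- a finite set $\mathcal S$ of states, with an initial state $s_0$ and finitely many actions in each state;
- a finite set $\mathcal X$ of terminal *outcomes*, with weights $f(x)>0$ that sum to one;
- costs $c(s,a)\ge0$, with $c(s_0,a)>0$;
- transition laws $p(\cdot\mid s,a)$ on $(\mathcal S\setminus\{s_0\})\cup\mathcal X$.

At each tick $t<T$, the algorithm sees the current state of every job and creates any finite number of new jobs in state $s_0$. For each unfinished job, it either abandons the job at no cost, or chooses an action and pays for it. The jobs then move independently to their states at tick $t+1$.

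A job of arm $i$ that reaches outcome $x$ reveals an independent reward from an unknown law $\nu_{i,x}$ on $[0,1]$ with mean $\mu_{i,x}$. The mean of the arm is $\mu_i=\sum_x f(x)\mu_{i,x}$. By tick $T$ the algorithm must recommend an arm. Arm $i$ is $\epsilon$-optimal if $\mu_i>\max_k\mu_k-\epsilon$.

With one outcome, rewards are independent of execution. Several outcomes allow dependence. For example, let a job cost $1$ and return after a random delay $X\ge1$.

- *Independent delays* use one outcome. The case $X\equiv1$ is the round model of [1].
- *Reward-dependent delays* use $X$ itself as the outcome, with all values above $T$ merged, and $f$ is its law. The reward may then depend on the delay arbitrarily, and $\mu_i$ is the ordinary mean reward.

Following the upper bounds of [1], we control cost with high probability. An algorithm is *$R$-competitive* if, for every $\nu$, with probability at least $1-\delta$ it recommends an $\epsilon$-optimal arm and pays at most $R\,\mathcal H(\nu)\log(1/\delta)$. Let $R^*$ be the infimum of the achievable $R$. Expected cost is treated in Corollary 7.

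Throughout, $n\ge2$, $\epsilon\le1/8$ and $\delta\le1/2$. We write

$$J=\lceil\log_2(1/\epsilon)\rceil,\qquad \epsilon_j=\max(2^{-j},\epsilon),\qquad f_{\min}=\min_x f(x).$$

The most that one job can cost in $T$ ticks is denoted $c_{\max}$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

**Challenges:** Suppose two arms look tied after $I$ rewards. A gap of order $\sqrt{\log(1/\delta)/I}$ is still plausible, so an $R$-competitive algorithm cannot yet have spent much more than $RI$. Spending is thus limited by information, and information comes from earlier spending.

Making this precise is difficult for two reasons. First, there are no rounds to induct over, and the algorithm can react to the random progress of every job. Second, with several outcomes, the hardest alternative to exclude depends on which outcomes the algorithm has collected. A union bound over ticks or alternatives would make the constants depend on the model.

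**Summary of results:** We make two reductions.

1. The optimal ratio $R^*$ is governed by the value $\rho$ of a deterministic problem (Theorems 1 and 4).
2. The value $\rho$ is governed by the discounted price $\kappa$ of a single job (Theorems 2 and 5).

Corollary 6 combines them. The two quantities are defined as follows.

**Definition 1 (Schedules).** A *schedule* is an array $y_t(s,a)\ge0$, for $0\le t<T$, such that $\sum_a y_t(s,a)\le z_t(s)$ for all $s\in\mathcal S\setminus\{s_0\}$. Here $z_0=0$ and $z_{t+1}(\cdot)=\sum_{s,a}y_t(s,a)\,p(\cdot\mid s,a)$. Its cumulative bill and cumulative returns are

$$b_t=\sum_{u\le t}\sum_{s,a}y_u(s,a)c(s,a),\qquad m_t(x)=\sum_{u\le t}z_u(x).$$

Let $\Gamma=\{\gamma\in[0,\infty)^{\mathcal X}:\sum_x f(x)\gamma(x)=1\}$. The *information* in a vector of returns $m$ is

$$\Phi(m)=\min_{\gamma\in\Gamma}\Big\{\|\gamma\|_\infty^2+\sum_x m(x)\gamma(x)^2\Big\}.$$

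A schedule is *$(r,M)$-feasible* if

$$b_t\le r\,\Phi(m_t)\ \text{ for all }t<T,\qquad\text{and}\qquad \Phi(m_T)\ge M.$$

Let $\rho(M)$ be the infimum of the $r$ for which such a schedule exists, with $\inf\emptyset=\infty$.

The function $\Phi$ is concave and nondecreasing, and $\Phi(0)=1$. Feasibility is therefore a convex problem. With one outcome, $\Phi(m)=1+m$ and the problem is linear.

**Definition 2 (Discounted price).** Run one job from tick $0$ under a possibly randomized policy $\pi$. Let $c_t$ be its charge at tick $t$, and let $D$ be its finishing time. Put

$$c_\lambda(\pi)=\mathbb E\sum_{t\ge0}e^{-\lambda t}c_t,\qquad w_\lambda(\pi,x)=\mathbb E\big[e^{-\lambda D};\ \text{the outcome is }x\big],$$

$$\kappa(\lambda)=\inf_\pi\ c_\lambda(\pi)\sum_x\frac{f(x)^2}{w_\lambda(\pi,x)}.$$

The infimum is over policies that can reach every outcome. We write $\kappa_d(\lambda)$ when policies may act only at ticks $0,\dots,d-1$.

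With one outcome, $1/\kappa(\lambda)$ is the best ratio of discounted completions to discounted cost. This is a Gittins index in the generalized form of [23].

## 3 Algorithm and upper bounds

Algorithm 1 runs a random copy of a schedule on every arm and eliminates arms at $J$ checkpoints. Given an $(r,512\epsilon^{-2})$-feasible schedule, define, for $1\le j\le J$,

$$K=2\log\frac{8nJ}{\delta},\qquad t_j=\min\{t:\Phi(m_t)\ge512\epsilon_j^{-2}\},\qquad B_j=\Big\{x:m_{t_j}(x)<\frac{16f(x)}{\epsilon_j}\Big\}.$$

The set $B_j$ holds the outcomes that are too poorly covered to use. The estimate of $\mu_i$ at checkpoint $j$ is

$$\widehat\mu_{i,j}=\sum_{(x,Y):\,x\notin B_j}\frac{f(x)}{K\,m_{t_j}(x)}\,Y, \tag{1}$$

where the sum is over the outcome–reward pairs of arm $i$ received by tick $t_j$.

**Algorithm 1 (Scheduled Racing).** Start with all arms active. At each tick $t$:

1. For each $j$ with $t_j=t$, in increasing order, eliminate every active arm $i$ with $\widehat\mu_{i,j}<\max_{k\text{ active}}\widehat\mu_{k,j}-\epsilon_j/2$. Abandon its jobs.
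2. If one arm remains, return it. Otherwise, if $t=t_J$, return the active arm with the largest $\widehat\mu_{i,J}$.
3. For each active arm and each action $a$ at $s_0$, start an independent $\mathrm{Poisson}(Ky_t(s_0,a))$ number of jobs with action $a$.
4. Independently for each older job in state $s$, take action $a$ with probability $y_t(s,a)/z_t(s)$. Abandon the job with the remaining probability.

**Theorem 1.** *Run Algorithm 1 with an $(r,512\epsilon^{-2})$-feasible schedule. For every $\nu$, with probability at least $1-\delta$, it returns an $\epsilon$-optimal arm by tick $T$ at a cost of at most*

$$6144\,Kr\,\mathcal H(\nu)+c_{\max}\log(2/\delta).$$

*With one outcome, a variant that caps the spending of each job achieves this without the second term.*

The next result supplies a schedule. It runs every job by the same policy and lets the number of jobs grow exponentially.

**Theorem 2.** *For $M\ge1$ and $1\le d<T$,*

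$$\rho(M)\le\kappa_d\Big(\frac{\log M}{T-d}\Big).$$

For independent delays, the algorithm does not need to know the delay law.

**Proposition 3.** *Consider independent delays with $X\le d<T$. There is an algorithm that knows only the bound $d$ and, with probability at least $1-\delta$, returns an $\epsilon$-optimal arm by tick $T$ at cost $\lesssim K\mathcal H(\nu)\big/\mathbb E\big[\epsilon^{2X/(T-d)}\big]$.*

**Comparison to prior work:** If $X\le d$, the algorithm of [1] can be run with rounds of length $d$. Its factor is then $\epsilon^{-2/\lfloor T/d\rfloor}$, which is set by the slowest possible pull. Proposition 3 benefits from every pull that returns early. Theorem 1 also covers cancellation, changes of speed and biased early returns.

**Proof sketch for Theorems 1 and 2:** If $\Phi(m)\ge u^2$, the poorly covered outcomes have total weight $O(1/u)$, and the others can be averaged with variance $O(1/(Ku^2))$. So arm $i$ is eliminated when $\Phi$ reaches order $\Delta_i^{-2}$. Feasibility then limits its bill to order $Kr\Delta_i^{-2}$.

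If jobs are launched at rate $e^{\lambda t}$, those of age $k$ are rarer than new ones by a factor $e^{-\lambda k}$. Totals over the population are therefore discounted totals for one job. The full proofs are in Appendix A.

## 4 Lower bounds

Our main lower bound says that no algorithm does substantially better than a fixed schedule.

**Theorem 4.** *For every execution model, every $n\ge2$, every $T$ and every $\delta\le(16J)^{-3}$,*

$$R^*\ge\frac{\rho(\epsilon^{-2}/16)}{6528}.$$

*This holds even if all rewards are Bernoulli.*

Next, no schedule does substantially better than the discounted price.

**Theorem 5.** *Let $\xi\in(0,1)$ and $\lambda\ge0$ satisfy $e^{\lambda T}\le\xi f_{\min}^2M$. Then $\rho(M)\ge(1-\xi)\,\kappa_T(\lambda)$.*

The second reduction is asymptotically exact. In a fixed model with jobs of bounded duration, Theorems 2 and 5 give $\rho(M)\to\kappa(\lambda)$ whenever $T\to\infty$ and $(\log M)/T\to\lambda>0$.

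**Corollary 6 (The price of a deadline).** *Let $\delta\le\min\{1/n,(16J)^{-3}\}$.*

*(i) In every execution model,*

$$\rho(\epsilon^{-2}/16)\ \lesssim\ R^*\ \lesssim\ \rho(512\epsilon^{-2})+c_{\max}/n.$$

*(ii) With one outcome, $R^*\asymp\rho(\epsilon^{-2})$ for every $T$.*

*(iii) Suppose no job can last more than $d$ ticks, $\epsilon\le f_{\min}/6$, and $T\ge d\max\{2,\sqrt{\log(1/\epsilon)},\log(1/f_{\min})\}$. Then*

$$\rho(\epsilon^{-2}/16)\ \asymp\ \rho(512\epsilon^{-2})\ \asymp\ \kappa\Big(\frac{2\log(1/\epsilon)}{T}\Big).$$

The same quantity governs expected cost up to logarithms, including at constant confidence.

**Corollary 7.** *Let $\delta\le1/250$. Let $\bar R$ be the infimum, over $(\epsilon,\delta)$-PAC algorithms, of $\sup_\nu\mathbb E_\nu[\mathrm{cost}]/\mathcal H(\nu)$. Then*

$$J^{-2}\rho(\epsilon^{-2}/16)\ \lesssim\ \bar R\ \lesssim\ \rho(512\epsilon^{-2})\log\frac n{\delta\epsilon}+\frac{c_{\max}}n.$$

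**Comparison to prior work:** For rounds, [1] proves that the factor $\epsilon^{-2/T}$ is necessary for two arms, provided that $T=2$ or that batch sizes are fixed in advance. General $n$ and $T$ were left open there. The case $X\equiv1$ of Theorem 4 and Corollary 7 gives this factor for all $n$, all $T$ and all algorithms. The lower bounds of [7, 8] use a chain of instances, each requiring one more batch than the last, and so rely on synchronous batches.

### 4.1 Proof sketches for Theorems 4 and 5

Run the algorithm on identical arms. Its expected job counts form a schedule. For each fixed direction $\gamma$, a change of measure shows that spending rarely crosses a level before the information in direction $\gamma$ does. This does not make the schedule feasible, because rare runs may account for most of the expected bill.

We therefore prune the algorithm. A run is stopped if it tries to cross a spending level earlier than almost all other runs do. Few runs are lost, and at every tick each level has been crossed either with probability zero or after a substantial fraction of runs has tried to cross it. The pruning does not refer to $\gamma$. So the resulting inequality between expectations holds for all directions and all ticks at once.

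For Theorem 5, we average the feasibility constraints with geometric weights and use the concavity of $\Phi$. The full proofs are in Appendix B.

## 5 Examples

In this section, $\delta$ satisfies the condition of Corollary 6. Theorems 8 and 9 are proved in Appendix C.

**Harmonic and arithmetic means:** In both delay models, it is best never to abandon a job. Hence $\kappa(\lambda)=1/\mathbb Ee^{-\lambda X}$ for independent delays, and $\kappa(\lambda)=\mathbb Ee^{\lambda X}$ for reward-dependent delays. Under the hypotheses of Corollary 6(iii),

$$R^*_{\rm independent}\asymp\frac1{\mathbb E[\epsilon^{2X/T}]},\qquad R^*_{\rm dependent}\asymp\mathbb E[\epsilon^{-2X/T}].$$

Fast pulls set the first price and slow pulls set the second. The two formulas agree when $X$ is constant.

**Independent delays:** Here there is a formula for every delay law and every deadline.

**Theorem 8.** *Let $X_1,X_2,\dots$ be independent copies of the delay. For independent delays,*

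$$R^*\asymp\min_{k\ge1}\big(\epsilon^2\,\mathbb P(X_1+\dots+X_k\le T)\big)^{-1/k}.$$

*If $X$ is geometric with mean $\bar x$, then $R^*\asymp1+\bar x(\epsilon^{-2/T}-1)$.*

Suppose the deadline is $k$ mean delays, so that $T=k\bar x$. Constant delays give $\epsilon^{-2/k}$. Memoryless delays with the same mean give $1+2\log(1/\epsilon)/k$ in the limit of short ticks.

**Reward-dependent delays:** For a fixed memoryless law, Theorem 8 gives a bounded ratio whenever $T$ is proportional to $\log(1/\epsilon)$. This fails when rewards may depend on delays.

**Theorem 9.** *Consider reward-dependent delays with $\mathbb P(X>x)=e^{-x}$ for $x=0,1,\dots$. Fix $\tau>0$, put $T=\lceil\tau\log(1/\epsilon)\rceil$, and let $\epsilon\to0$.*

- *If $\tau<1$, then $R^*=\infty$ for small $\epsilon$.*
- *If $\tau>2$, then $R^*$ stays bounded.*
- *If $1<\tau<2$, then $R^*=\epsilon^{-\theta+o(1)}$, where $\theta\in(0,1)$ is the unique solution of*

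$$\sum_{k\ge0}\big((1+\theta)2^{-k}-\theta\big)_+=\tau.$$

Thus $\theta=3-2\tau$ up to $\tau=4/3$, then $\theta=(7-4\tau)/5$ up to $\tau=11/7$, and so on. The slope changes at $\theta=1/(2^k-1)$ for every $k\ge2$.

**Rented machines:** Let a machine cost $1$ per tick, and let there be one outcome. Suppose a job is assigned $k$ machines at launch, from a finite menu, and then takes $h(k)$ ticks, as in the scaling model of [2]. Then

$$\kappa(\lambda)=\min_k\ k\sum_{t=1}^{h(k)}e^{\lambda t}.$$

The minimizer is the degree of parallelism that the deadline calls for. If instead a job uses one machine for a random time $X$ and may be killed, then

$$\kappa(\lambda)=\inf_{d\ge1}\frac{\mathbb E\sum_{t=0}^{\min(X,d)-1}e^{-\lambda t}}{\mathbb E[e^{-\lambda X};\,X\le d]}.$$

This is a discounted version of the optimal restart rule of [24]. In both formulas randomization does not help, because a ratio of sums is at least the smallest of the ratios.

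## 6 Conclusion

At high confidence, the cost of a deadline is governed by a deterministic scheduling problem. When the deadline is long enough compared with one job, the statistical task affects the running of jobs only through the discount rate $2\log(1/\epsilon)/T$.

Three questions remain open. Our bounds match within constants only for small $\delta$, and those for expected cost lose logarithmic factors. All arms share one execution model. Finally, except in Proposition 3, that model must be known.

## A Proof of Theorems 1 and 2 and Proposition 3

### A.1 Preliminary results

For $B\subseteq\mathcal X$, write $f(B)=\sum_{x\in B}f(x)$ and $V_B=\sum_{x\notin B}f(x)^2/m(x)$.

**Lemma 10.** *(a) For every $B$, we have $1/\Phi(m)\le f(B)^2+V_B$.*

*(b) If $u>0$, $\Phi(m)\ge u^2$ and $B=\{x:m(x)<uf(x)\}$, then $f(B)\le2/u$ and $V_B\le2/u^2$.*

*Proof.* (a) Assume $V_B<\infty$. For $\gamma\in\Gamma$, two applications of Cauchy–Schwarz give

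$$1\le f(B)\|\gamma\|_\infty+V_B^{1/2}\Big(\sum m\gamma^2\Big)^{1/2}\le\big(f(B)^2+V_B\big)^{1/2}\Big(\|\gamma\|_\infty^2+\sum m\gamma^2\Big)^{1/2}.$$

(b) If $B\ne\emptyset$, take $\gamma=\mathbf 1_B/f(B)$ in the definition of $\Phi$. This gives $u^2\le(1+uf(B))/f(B)^2$.

If $B\ne\mathcal X$, take $\gamma=f/(mV_B)$ outside $B$ and $\gamma=0$ on $B$. This gives $u^2\le(uV_B)^{-2}+V_B^{-1}$.

So both $v=uf(B)$ and $v=u^2V_B$ satisfy $v^2\le1+v$, which implies $v\le2$. ∎

Let $Z$ be the sum of the points of a Poisson process on $[0,h]$ with finite intensity $\Lambda$. Then $\log\mathbb Ee^{sZ}=\int(e^{sz}-1)\,d\Lambda(z)$. The bounds $e^v-1\le2v$ on $[0,1]$ and $e^v-1-v\le v^2$ on $[-1,1]$ give

$$\mathbb P(Z>2\mathbb EZ+hv)\le e^{-v},\qquad \log\mathbb Ee^{s(Z-\mathbb EZ)}\le s^2\operatorname{Var}Z\quad\text{for }|s|\le1/h. \tag{2}$$

### A.2 Proof of Theorem 1

For the analysis, continue the jobs of every arm as if no arm were eliminated. The job trajectories of an arm then form a Poisson process. By induction on $t$, the expected number taking action $a$ in state $s$ at tick $t$ is $Ky_t(s,a)$. So the expected bill of an arm is $Kb_t$, and its expected returns are $Km_t$.

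**Accuracy.** Put $u=16/\epsilon_j$, so that $\Phi(m_{t_j})\ge u^2$. By Lemma 10(b), the estimate (1) has bias at most $2/u$ and variance at most $2/(Ku^2)$. Its summands lie in $[0,1/(Ku)]$. Using (2) with $s=\pm Ku/2$,

$$\mathbb P\big(|\widehat\mu_{i,j}-\mathbb E\widehat\mu_{i,j}|>2/u\big)\le2e^{-K/2}.$$

Let $\mathcal E$ be the event that $|\widehat\mu_{i,j}-\mu_i|\le\epsilon_j/4$ for all $i$ and $j$. A union bound gives $\mathbb P(\mathcal E)\ge1-\delta/4$.

**Elimination.** On $\mathcal E$, a best arm is never eliminated. A suboptimal arm with $\Delta_i>\epsilon_j$ does not survive checkpoint $j$. The returned arm is within $\epsilon/2$ of the best, and $t_J\le T$ by feasibility.

Let $j(i)$ be the first $j$ with $\epsilon_j<\Delta_i$, or $J$ if there is none. On $\mathcal E$, arm $i$ is not charged from tick $t_{j(i)}$ on. This includes the best arm, because by then either all other arms are gone or the last checkpoint has been reached. Also $\epsilon_{j(i)}\ge\max(\Delta_i,\epsilon)/2$, so

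$$\sum_i\epsilon_{j(i)}^{-2}\le4\mathcal H(\nu). \tag{3}$$

**Cost.** Put $h_j=512r\epsilon_j^{-2}$. Since $\Phi(m_0)=1$, we have $t_j\ge1$. The minimality of $t_j$ and feasibility give $b_{t_j-1}\le h_j$.

Let $Z$ be the sum over $i$ of the charges of arm $i$ before tick $t_{j(i)}$. It is a Poisson sum with terms at most $c_{\max}$, and (3) gives $\mathbb EZ\le2048Kr\mathcal H(\nu)$. On $\mathcal E$, the cost is at most $Z$. The first claim follows from (2) with $v=\log(2/\delta)$.

**One outcome.** Put $t_0=0$. At ticks $t_{j-1}\le t<t_j$, abandon a job if its chosen action would take its total charge above $h_j$.

By Markov's inequality, the expected number of jobs of one arm whose uncapped charge before $t_j$ exceeds $h_j$ is at most $Kb_{t_j-1}/h_j\le K$. The capped jobs still form a Poisson process. Their expected returns $Km'_t$ therefore satisfy

$$\Phi(m'_{t_j})\ge1+m_{t_j}-j\ge256\epsilon_j^{-2}.$$

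Keep the same checkpoints, and use $m'$ in $B_j$ and in (1). The accuracy and elimination arguments are unchanged.

The charges of one arm before $t_j$ now have terms at most $h_j$ and total mean at most $Kh_j$. By (2), their total exceeds $3Kh_j$ with probability at most $e^{-K}\le\delta/(2n)$. Take $j=j(i)$ for each arm and apply (3). ∎

### A.3 Proof of Theorem 2

Put $\lambda=(\log M)/(T-d)$. Fix a policy $\pi$ allowed in $\kappa_d$, and let $V=\sum_xf(x)^2/w_\lambda(\pi,x)$. Create jobs so that the total mass created through tick $t$ is $Ve^{\lambda(t-d)}$, and run each by $\pi$. Summing over the ages of the jobs,

$$b_t\le c_\lambda(\pi)Ve^{\lambda(t-d)},\qquad m_t(x)=Ve^{\lambda(t-d)}w_\lambda(\pi,x)\quad\text{for }t\ge d.$$

Lemma 10(a) with $B=\emptyset$ gives $\Phi(m_t)\ge e^{\lambda(t-d)}$ for $t\ge d$. The same bound holds for $t<d$ because $\Phi\ge1$. So the schedule is $(c_\lambda(\pi)V,M)$-feasible. Take the infimum over $\pi$. ∎

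### A.4 Proof of Proposition 3

Put $\lambda=2\log(1/\epsilon)/(T-d)$ and $\phi=\mathbb Ee^{-\lambda X}$. For each active arm, launch a total of $\lceil4Ke^{\lambda\min(t,T-d)}\rceil$ jobs through tick $t$.

Hold checkpoint $j$ as soon as every active arm has returned $\lceil4K\epsilon_j^{-2}\rceil$ rewards. Estimate each mean by the average of that many earliest rewards, and eliminate as in Algorithm 1. All checkpoints occur by tick $T$. Since delays are independent of rewards, Hoeffding's inequality gives $\mathbb P(\mathcal E)\ge1-\delta/4$.

Let $t\le T-d$ be the first tick with $\phi e^{\lambda t}\ge3\epsilon_j^{-2}$, if there is one. The expected number of returns of an arm by then is at least

$$4K\,\mathbb E[e^{\lambda(t-X)};X\le t]\ge4K(\phi e^{\lambda t}-1)\ge8K\epsilon_j^{-2}.$$

By Chernoff's bound, the actual number is below $4K\epsilon_j^{-2}$ with probability at most $e^{-K}$. So, with probability at least $1-\delta/2$, for every $j$ no arm launches more than $12K\epsilon_j^{-2}/\phi+1$ jobs before checkpoint $j$. If no such tick exists, this bound holds surely. Now apply (3). ∎

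## B Proof of Theorems 4 and 5 and their corollaries

We prove a form of Theorem 4 that separates the two ways of failing.

**Proposition 11.** *Let $Q,L>0$. Suppose that, on every Bernoulli instance, an algorithm $A$ errs with probability at most $\delta_1$ and pays more than $Q\mathcal H(\nu)$ with probability at most $\delta_2$. If*

$$e^{L/3}\delta_1\le1/144\qquad\text{and}\qquad e^{L/3}\delta_2\le(16J)^{-2},$$

*then $\rho(\epsilon^{-2}/16)\le6528\,Q/L$.*

Theorem 4 is the case $\delta_1=\delta_2=\delta$, $L=\log(1/\delta)$ and $Q=RL$.

Let $\mathbb P$ be the law of a run of $A$ when every $\nu_{i,x}$ is $\mathrm{Bernoulli}(1/2)$. Let $\mathcal F_t$ be the history through tick $t$, including the decisions at that tick, and let $C_t$ be the cost through tick $t$. For $2\le j\le J$, define

$$\sigma_j=\min\{t:C_t>Qn\epsilon_j^{-2}\},\qquad \alpha=\frac{nL}{32},\qquad\eta=\frac1{8J},$$

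with $\min\emptyset=\infty$. The stopping times $\sigma_j$ are nondecreasing in $j$.

### B.1 Change of measure

Fix $\gamma\in\Gamma$. Let $I_{i,t}$ be the sum of $\gamma(x)^2$ over the outcomes of arm $i$ received by tick $t$, and let $I_t=\sum_iI_{i,t}$. Call $j$ *admissible* if $4\epsilon_j\|\gamma\|_\infty\le1$.

**Lemma 12.** *If $j$ is admissible, then*

$$\mathbb P(\sigma_j<\infty,\ I_{\sigma_j}\le\alpha\epsilon_j^{-2})\le\eta.$$

*If $J$ is admissible, then also $\mathbb P(I_T\le\alpha\epsilon^{-2})\le1/4$.*

*Proof.* Write $\Delta=\epsilon_j$. Let $\mathbb P_i$ be the law obtained by changing $\nu_{i,x}$ to $\mathrm{Bernoulli}(1/2+\Delta\gamma(x))$ for all $x$. In this instance, $i$ is the only $\epsilon$-optimal arm and $\mathcal H=n\Delta^{-2}$.

Let $Z_t=d\mathbb P/d\mathbb P_i$ on $\mathcal F_t$. A reward of arm $i$ with outcome $x$ multiplies $Z_t$ by a factor whose conditional second moment under $\mathbb P_i$ is

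$$\frac1{1-4\Delta^2\gamma(x)^2}\le\exp\Big(\frac{16}3\Delta^2\gamma(x)^2\Big).$$

Transitions and decisions contribute no factor. So $Z_t^2\exp(-\frac{16}3\Delta^2I_{i,t})$ is a $\mathbb P_i$-supermartingale starting at $1$.

Call arm $i$ *light* at tick $t$ if $I_{i,t}\le L/(16\Delta^2)$. Let $\sigma\le T$ be a stopping time, and let $E\in\mathcal F_\sigma$ be an event on which $i$ is light at $\sigma$. Cauchy–Schwarz and optional stopping give

$$\mathbb P(E)=\mathbb E_i[Z_\sigma\mathbf 1_E]\le\sqrt{e^{L/3}\,\mathbb P_i(E)}. \tag{4}$$

If $I_t\le\alpha\Delta^{-2}$, then more than $n/2$ arms are light at $t$.

For the first claim, apply (4) to $E_i=\{\sigma_j<\infty,\ i\text{ is light at }\sigma_j\}$. Since $\mathbb P_i(E_i)\le\delta_2$, we get $\mathbb P(E_i)\le1/(16J)$. Sum over $i$ and divide by $n/2$.

For the second claim, take $\Delta=\epsilon$, and let $E_i$ be the event that $i$ is light at $T$ and is not recommended. Then $\mathbb P_i(E_i)\le\delta_1$, so $\mathbb P(E_i)\le1/12$. If $I_T\le\alpha\epsilon^{-2}$, at least $\lfloor n/2\rfloor\ge n/3$ of these events occur. Sum over $i$ and divide by $n/3$. ∎

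### B.2 Proof of Proposition 11

**Part 1: pruning.** Put $\zeta_1=\infty$. For $j=2,\dots,J$ in turn, and for $0\le t<T$, define

$$q_j(t)=\mathbb P\big(\sigma_j\le\min(t,\zeta_{j-1})\big),\qquad g_j=\min\{t:q_j(t)\ge2\eta\},$$

$$\zeta_j=\begin{cases}\min(\zeta_{j-1},\sigma_j)&\text{if }\sigma_j<g_j,\\ \zeta_{j-1}&\text{otherwise.}\end{cases}$$

The $g_j$ are deterministic, so $\zeta=\zeta_J$ is a stopping time.

Let $A'$ follow $A$ until tick $\zeta$. At that tick it receives the new rewards, but abandons everything instead of carrying out the decisions of $A$. Write $C'_t$ for its cost. The construction of $A'$ does not involve $\gamma$.

By the choice of $g_j$, we have $\mathbb P(\zeta_{j-1}=\infty,\ \sigma_j<g_j)\le2\eta$. Hence

$$\mathbb P(\zeta<\infty)\le2\eta J=1/4. \tag{5}$$

Since the $\sigma_j$ are nondecreasing, $\min(\zeta_{j-1},\sigma_j)\le\zeta\le\zeta_{j-1}$. It follows that

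$$q_j(t)=\mathbb P\big(\sigma_j\le\min(t,\zeta)\big). \tag{6}$$

**Part 2: the expected bill.** Put $\bar q_j(t)=q_j(t)\mathbf 1\{q_j(t)\ge2\eta\}$. If $C'_t>Qn\epsilon_j^{-2}$, then $\sigma_j\le t$ and $\sigma_j<\zeta$. The latter forces $g_j\le\sigma_j\le t$. Therefore

$$\mathbb P(C'_t>Qn\epsilon_j^{-2})\le\bar q_j(t).$$

The instance with identical arms has $\mathcal H=n\epsilon^{-2}$, so $q_J(t)\le\delta_2<2\eta$. Thus $C'_t\le Qn\epsilon^{-2}$ almost surely. Since $\epsilon_j^{-2}=4^j$ for $j<J$,

$$\mathbb EC'_t\le Qn\Big(16+4\sum_{j=2}^{J-1}4^j\bar q_j(t)\Big). \tag{7}$$

**Part 3: the expected information.** Fix any $\gamma\in\Gamma$. The information collected by $A'$ is $I'_t=I_{\min(t,\zeta)}$. For admissible $j<J$, Lemma 12 and (6) give

$$\mathbb P(I'_t>\alpha4^j)\ge(q_j(t)-\eta)_+\ge\bar q_j(t)/2.$$

For every $v\ge0$, we have $\sum_j4^j\mathbf 1\{4^j<v\}\le4v/3$. So the admissible terms of the sum in (7) total at most $\frac83\mathbb EI'_t/\alpha$.

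Every other term has $4^j<16\|\gamma\|_\infty^2$, so those terms total at most $\frac{64}3\|\gamma\|_\infty^2$. As $\|\gamma\|_\infty\ge1$, we obtain

$$\mathbb EC'_t\le102\,Qn\Big(\|\gamma\|_\infty^2+\frac{\mathbb EI'_t}\alpha\Big). \tag{8}$$

**Part 4: the schedule.** Let $y_t(s,a)$ be $2/\alpha$ times the expected number of jobs, over all arms, to which $A'$ applies action $a$ in state $s$ at tick $t$. These numbers are finite, because the cost of $A'$ is bounded and starting a job has positive cost.

Actions are chosen before transitions are drawn, so $y$ is a schedule. It satisfies

$$b_t=\frac2\alpha\mathbb EC'_t,\qquad\sum_xm_t(x)\gamma(x)^2=\frac2\alpha\mathbb EI'_t.$$

Inequality (8) holds for every $\gamma$ with this same schedule. Minimizing over $\gamma$,

$$b_t\le\frac{204\,Qn}\alpha\,\Phi(m_t)=6528\,\frac QL\,\Phi(m_t).$$

It remains to bound $\Phi(m_T)$. If $J$ is admissible for $\gamma$, then Lemma 12 and (5) give $\mathbb P(I'_T>\alpha\epsilon^{-2})\ge1/2$. In that case $\sum m_T\gamma^2\ge\epsilon^{-2}$. Otherwise $\|\gamma\|_\infty^2>\epsilon^{-2}/16$. So $\Phi(m_T)\ge\epsilon^{-2}/16$. ∎

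### B.3 Proof of Theorem 5

Take an $(r,M)$-feasible schedule and put $b_T=b_{T-1}$, so that $b_t\le r\Phi(m_t)$ for all $t\le T$. Define probability weights

$$\omega_t=e^{-\lambda t}-e^{-\lambda(t+1)}\ \ (t<T),\qquad\omega_T=e^{-\lambda T}.$$

Let $\hat b=\sum_t\omega_tb_t$ and $\hat m=\sum_t\omega_tm_t$. By concavity,

$$\hat b\le r\,\Phi(\hat m),\qquad\Phi(\hat m)\ge e^{-\lambda T}M\ge\frac1{\xi f_{\min}^2}. \tag{9}$$

Every $\gamma\in\Gamma$ has $\|\gamma\|_\infty\le1/f_{\min}$. If some $\hat m(x)$ were zero, the choice $\gamma=\mathbf 1_{\{x\}}/f(x)$ would contradict (9). So $V=\sum f^2/\hat m$ is finite. Choosing $\gamma=f/(\hat mV)$ gives

$$\Phi(\hat m)\le f_{\min}^{-2}+1/V\le\xi\,\Phi(\hat m)+1/V.$$

Together with (9), this yields $\hat bV\le r/(1-\xi)$.

Steps 3 and 4 of Algorithm 1 realize the schedule by applying some policy $\pi_u$ to the jobs created at tick $u$. Let $\pi$ be the mixture of these policies, each shifted to start at tick $0$, with weights proportional to $e^{-\lambda u}\sum_ay_u(s_0,a)$.

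Since $\sum_{t\ge u}\omega_t=e^{-\lambda u}$, the pair $(\hat b,\hat m)$ is a positive multiple of $(c_\lambda(\pi),w_\lambda(\pi,\cdot))$. Hence $\kappa_T(\lambda)\le\hat bV\le r/(1-\xi)$. ∎

### B.4 Proof of Corollaries 6 and 7

**Corollary 6.** The condition on $\delta$ gives $K\lesssim\log(1/\delta)$. Since $\mathcal H\ge n$, part (i) follows from Theorems 1 and 4.

For (ii), let $M\ge2$ and $k\ge1$. With one outcome, multiplying a schedule by $2k$ shows that $\rho(kM)\le2k\rho(M)$. Combine this with Theorem 4 and the capped variant in Theorem 1.

For (iii), we have $\kappa_T=\kappa_d=\kappa$. Increasing $\lambda$ by $v$ multiplies $c_\lambda$ and each $w_\lambda$ by factors in $[e^{-dv},1]$. So it changes $\kappa$ by a factor of at most $e^{dv}$ in either direction.

Apply Theorem 2, and Theorem 5 with $\xi=1/2$, at the respective rates

$$\frac{\log(512\epsilon^{-2})}{T-d}\qquad\text{and}\qquad\frac{\log(f_{\min}^2\epsilon^{-2}/32)}T.$$

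Under the stated hypotheses, both rates are nonnegative and within $O(1/d)$ of $2\log(1/\epsilon)/T$. ∎

**Corollary 7.** Suppose an algorithm has expected cost at most $R\mathcal H(\nu)$ for all $\nu$. By Markov's inequality, Proposition 11 applies with $L=1$, $\delta_1=\delta$, $\delta_2=1/(400J^2)$ and $Q=400J^2R$. This proves the lower bound.

For the upper bound, run Algorithm 1 with confidence parameter $\delta\epsilon^4$. On $\mathcal E$, the cost is at most the variable $Z$ of Appendix A.2, and $\mathbb EZ\lesssim Kr\mathcal H(\nu)$.

In every case, the cost is at most the total charge $Z'$ of all arms before tick $t_J$. We have $\mathbb EZ'\le512Krn\epsilon^{-2}$ and $\operatorname{Var}Z'\le c_{\max}\mathbb EZ'$. By Cauchy–Schwarz,

$$\mathbb E[Z'\mathbf 1_{\mathcal E^c}]\le\epsilon^2(\mathbb EZ'+c_{\max})\le512Krn+c_{\max}.$$

Finally, $K\lesssim\log(n/(\delta\epsilon))$ and $\mathcal H\ge n$. ∎

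## C Proof of Theorems 8 and 9

In the delay models, abandoning a job saves nothing. So we may describe a schedule by the cumulative mass $N_t$ of jobs launched, with $N_t=0$ for $t<0$. Its bill is $b_t=N_t$. Its returns are $m_t=\mathbb EN_{t-X}$ for independent delays, and $m_t(x)=f(x)N_{t-x}$ for reward-dependent delays.

Write $\Phi_t=\Phi(m_t)$. This is a nondecreasing function of $N_0,\dots,N_{t-1}$. By induction, the *greedy* sequence $N_t=r\Phi_t$ is nondecreasing, and it dominates every sequence that satisfies $N_t\le r\Phi_t$.

### C.1 Proof of Theorem 8

For the greedy sequence, $\Phi_t=1+r\,\mathbb E[\Phi_{t-X};X\le t]$. Iterating this renewal equation gives

$$\Phi_T=1+\sum_{k\ge1}r^kP_k,\qquad P_k=\mathbb P(X_1+\dots+X_k\le T).$$

Put $M=\epsilon^{-2}$ and $r_0=\min_k(M/P_k)^{1/k}$. If all $P_k$ vanish, then $r_0=\rho(M)=\infty$. Otherwise, at $r=r_0$ one term of the sum equals $M$, while at $r=r_0/3$ we have $\Phi_T\le1+M/2<M$. So $r_0/3\le\rho(M)\le r_0$, and Corollary 6(ii) gives the first claim.

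For geometric delays, $P_k=\mathbb P(Z\ge k)$ with $Z\sim\mathrm{Binomial}(T,1/\bar x)$. The number $r_1=1+\bar x(M^{1/T}-1)$ satisfies $\mathbb Er_1^Z=M$. At $r=r_1$ we have $\Phi_T\ge\mathbb Er_1^Z$, so $\rho(M)\le r_1$. Markov's inequality gives $P_k\le Mr_1^{-k}$, so $r_0\ge r_1$. ∎

### C.2 Proof of Theorem 9

Here $c_{\max}=1$. By Corollary 6(i), it suffices to prove the claims for $\rho(M)$, where $M$ is any fixed multiple of $\epsilon^{-2}$.

Put $\ell=\log(1/\epsilon)$, and let $G(\theta)$ denote the sum in the theorem. The function $G$ is continuous and strictly decreasing on $[0,1]$, with $G(0)=2$ and $G(1)=1$.

**Part 1: lower bounds.** For an integer $0\le x\le t$, choosing $\gamma=e^x\mathbf 1\{X>x\}$ gives

$$\Phi_t\le e^{2x}+e^xN_{t-x-1}. \tag{10}$$

With $x=t$, this says $\Phi_t\le e^{2t}$. That settles the case $\tau<1$.

Now take an $(r,M)$-feasible schedule and put $u_t=\frac12\log\Phi_t\le t$. If $u_t\ge1$, then (10) with $x=\lfloor u_t\rfloor-1$ gives $N_{t-\lfloor u_t\rfloor}\ge(1-e^{-2})e^{u_t+1}\ge e^{u_t}$. By feasibility,

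$$u_{t-\lfloor u_t\rfloor}\ge(u_t-\log r)/2. \tag{11}$$

Suppose that $r\le e^{\theta'\ell}$ for a fixed $\theta'\in(0,1)$ and for arbitrarily small $\epsilon$. Put $a_k=(1+\theta')2^{-k}-\theta'$. Then $a_0=1$ and $a_{k+1}=(a_k-\theta')/2$, and only finitely many $a_k$ are positive.

Start at $t=T$, where $u_T\ge\ell-O(1)$, and repeatedly replace $t$ by $t-\lfloor u_t\rfloor$. By (11), step $k$ has length at least $a_k\ell-O(1)$ whenever $a_k>0$. The tick never becomes negative, so $T\ge G(\theta')\ell-O(1)$. Hence $G(\theta')\le\tau$, that is, $\theta'\ge\theta$.

**Part 2: the upper bound for $1<\tau<2$.** Fix $\theta'\in(\theta,1)$. Put $\beta=\theta'\ell$, $U=\frac12\log(16M)$ and $r=4Ue^\beta$, and use the greedy sequence. Define

$$W(u)=\sum_{k\ge0}\big((u+\beta)2^{-k}-\beta\big)_+.$$

This function is convex, nondecreasing and $2$-Lipschitz, and it vanishes for $u\le0$. For $u\ge0$ it satisfies $W(u)=u+W((u-\beta)/2)$. Consequently

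$$x+W\big(u-(x+\beta)/2\big)\le W(u)\qquad\text{for }0\le x\le u, \tag{12}$$

because the left side is convex in $x$ and the bound holds at both endpoints.

We claim that $\Phi_t\ge e^{2u}/16$ whenever $u\le U$ and $W(u)\le t\le T$. We use induction on $t$. The claim is trivial for $u\le0$, which covers $t=0$.

Let $u>0$, and let $1\le x\le u$ be an integer. By (12) and the induction hypothesis,

$$N_{t-x}\ge\frac r{16}e^{2u-x-\beta}=\frac U4e^{2u-x}.$$

Since $f(x)=(e-1)e^{-x}$, Lemma 10(a) with $B=\{X>\lfloor u\rfloor\}$ gives

$$\frac1{\Phi_t}\le e^{2-2u}+\sum_{1\le x\le u}\frac{f(x)}{N_{t-x}}\le\big(e^2+4(e-1)\big)e^{-2u}\le16e^{-2u}.$$

This proves the claim.

For small $\epsilon$ we have $W(U)=G(\theta')\ell+O(1)\le T$, so $\Phi_T\ge M$. Thus $\rho(M)\le4U\epsilon^{-\theta'}$. Now let $\theta'$ decrease to $\theta$.

**Part 3: the upper bound for $\tau>2$.** Fix $\lambda\in(2/\tau,1)$, so that $\psi=\mathbb Ee^{\lambda X}$ is finite. Take $N_t=e^{\lambda t}$. Lemma 10(a) with $B=\{X>t\}$ gives

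$$1/\Phi_t\le e^{-2t}+\psi e^{-\lambda t}\le(1+\psi)e^{-\lambda t}.$$

So $N_t\le(1+\psi)\Phi_t$ for all $t$. Since $\lambda\tau>2$, we also have $\Phi_T\ge M$ for small $\epsilon$. Hence $\rho(M)\le1+\psi$. ∎
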